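# The Noise Gain of a Bank of Periodic Mixers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic mixing ahead of a lowpass filter can make a signal in a shift-invariant space recoverable from its low frequencies. We study how the noise gain of this scheme depends on the number $L$ of mixers. The space has one complex generator with orthonormal $T$-shifts and root-mean-square duration at most $\sigma T$, where $\sigma\ge1$. The mixers are $T$-periodic with unit total power, and each filter has cutoff $\pi/T$. For the worst generator and the best mixers, we prove that the noise gain lies between $10^{-3}\sigma^{1+50^{-L}/L!}$ and $C\sigma^{1+C^L/L!}$, with an absolute constant $C$. Linear growth in $\sigma$, which is optimal when the number of channels is unlimited, is therefore attained by no fixed number of channels. Attaining it, with any sufficiently large fixed constant, takes $(1+o(1))\log\log\sigma/\log\log\log\sigma$ channels.

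## I. Introduction

Many acquisition devices respond only to low frequencies, although the signals presented to them occupy a much wider band. A signal model can compensate for this. In a shift-invariant (SI) space with one generator, a signal is determined by one number per shift period, so a narrow band may carry all of its information. The difficulty is that the energy of the generator can lie outside the band that the device observes.

Eldar and Pohl [1] showed that time-invariant prefilters cannot remove this difficulty, whereas multiplication by periodic waveforms often can. They proposed a bank of such mixers, derived a rank condition for recovery, and asked for which generators the condition can be met. A rank condition does not say how strongly noise is amplified. It also does not say what is gained from further channels once recovery is possible.

This paper answers these two questions in the worst case over generators of a given root-mean-square (RMS) duration. In Section II we define the optimal noise gain $K_L^*(\sigma)$ of $L$ mixers, for one generator with orthonormal shifts and RMS duration at most $\sigma$ periods. Our main result is that, for all $L\ge1$ and $\sigma\ge1$,
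$$
10^{-3}\,\sigma^{1+50^{-L}/L!}\;\le\;K_L^*(\sigma)\;\le\;C\,\sigma^{1+C^L/L!}. \tag{1}
$$
Section III proves the lower bound by constructing a bandlimited Schwartz generator that uses up the channels of any bank one after another. Section IV proves the upper bound by a multiscale random design followed by a deterministic correction. In Section V we deduce the asymptotic number of channels needed for a noise gain of order $\sigma$, including its leading constant. Section VI lists the questions that remain. The constant $C$ is very large, so (1) describes growth rates and is not a design rule for small banks.

Banks of periodic mixers were used for multiband sampling in [2]. In SI spaces they have recently been used to stabilize modulo sampling [3] and time encoding [4], where recovery is established under a nonvanishing or rank condition on the chosen mixers. Related work [5] characterizes the constant linear combinations of generators that preserve the frame property. We know of no published superlinear lower bound for the present problem with $L\ge2$.

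Geometrically, we seek a matrix with $L$ rows and small norm that is bounded below on a curve. With finitely many points in place of the curve, this is a multicast beamforming problem [6], and Ball's complex plank theorem [7] shows that one row already achieves the optimal worst-case value. For curves, the usual tool is a Gaussian matrix and a union bound, as in rank reduction [8] and manifold embedding [9]. That approach leads to an excess exponent of order $1/L$, and hence to about $\log\sigma$ channels. By (1), the true excess exponent is $e^{O(L)}/L!$.

Our lower bound uses Babai's nearest-plane rounding [10]. Our correction step is inspired by Ortega-Moreno's proof [11] of Ball's theorem, in which a vector is perturbed along one constraint and a maximum principle is applied.

## II. Problem Formulation

### A. Notations

Time is scaled so that $T=1$, and $\hat x(\omega)=\int x(t)e^{-j\omega t}dt$. The standard basis of $\ell^2=\ell^2(\mathbb Z)$ is $\{e_k\}$. Inner products are linear in the first argument. We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$ and $\|B\|_2$ for the Hilbert–Schmidt norm. A centered circular complex Gaussian variable $g$ of variance $\tau^2$ satisfies
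$$
\Pr(|g+c|\le r)\le r^2/\tau^2\qquad\text{for all }c\in\mathbb C. \tag{2}
$$

### B. Problem Formulation

Let $\phi\in L^2$ have orthonormal integer shifts, and consider the signals
$$
x(t)=\sum_{k}a[k]\phi(t-k),\qquad a\in\ell^2 .
$$
We assume that the RMS duration
$$
\sigma(\phi)=\Big(\int t^2|\phi(t)|^2dt\Big)^{1/2}
$$
is finite. Measuring it about $t=0$ is no restriction, since the generator and the mixers can be delayed together.

In channel $\ell$, the signal is multiplied by $p_\ell(t)=\sum_k b^\ell_k e^{j2\pi kt}$, with $b^\ell\in\ell^2$, and then filtered with cutoff $\pi$. As in [1], the vector of the $L$ outputs is
$$
\hat{\mathbf y}(\omega)=\hat a(e^{j\omega})\,B\Phi(\omega),\qquad |\omega|\le\pi,
$$
where $B=(b_k^\ell)$ and $\Phi(\omega)=(\hat\phi(\omega-2\pi k))_{k\in\mathbb Z}$. Orthonormality means that $\|\Phi(\omega)\|=1$. The total mixer power is $\sum_\ell\int_0^1|p_\ell|^2=\|B\|_2^2$.

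The *noise gain* of a bank of unit total power is the least $K$ such that $\|x\|^2\le K\sum_\ell\|y_\ell\|^2$ for all signals $x$. It is the largest factor by which least-squares recovery amplifies the energy of an error in the outputs. By Parseval's identity, scaling, and the continuity of $\Phi$ shown below, the optimal noise gain is
$$
K_L(\phi)=\inf\big\{\|B\|_2^2:\ B:\ell^2\to\mathbb C^L,\ \ |B\Phi(\omega)|\ge1\text{ for all }|\omega|\le\pi\big\}. \tag{3}
$$
Let $K_L^*(\sigma)$ be the supremum of $K_L(\phi)$ over generators with orthonormal shifts and $\sigma(\phi)\le\sigma$. We ask two questions:

- How fast does $K_L^*(\sigma)$ grow with $\sigma$?
- How many channels perform as well, up to a constant, as an unlimited number?

Both can be phrased in terms of curves on the unit sphere of $\ell^2$.

**Proposition 1.**

(a) *The curve $\Phi$ is absolutely continuous and has length at most $2\pi\sigma(\phi)$.*

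(b) *Let $\Gamma$ be a path from $e_0$ to $e_1$ of length at most $6\sigma$, made of finitely many great-circle arcs in the span of finitely many $e_k$. Then there is a generator with orthonormal shifts, $\hat\phi\in C_c^\infty$ and $\sigma(\phi)\le\sigma$, whose curve $\Phi$ traces $\Gamma$.*

*Proof.* Plancherel's theorem gives
$$
\int_{-\pi}^{\pi}\|\Phi'\|^2=\int_{\mathbb R}|\hat\phi'|^2=2\pi\sigma(\phi)^2,
$$
and (a) follows from the Cauchy–Schwarz inequality.

For (b), since $6<2\pi$, we can parametrize $\Gamma$ by a smooth map $\Phi$ on $[-\pi,\pi]$ that has speed at most $\sigma$ and pauses at the corners and at both ends. Set $\hat\phi(\omega-2\pi k)=\Phi_k(\omega)$. The pieces join smoothly because $\Phi_k(-\pi)=\Phi_{k+1}(\pi)$, and only finitely many are nonzero. The identity above gives $\sigma(\phi)\le\sigma$. ∎

**Example 1.** For $\sigma\ge1$, let $\Gamma$ run along quarter circles through $\lceil\sigma\rceil+1$ distinct basis vectors. Its length is at most $\pi\sigma$. In (3), each of the corresponding columns of $B$ must have norm at least one. Hence $K_L^*(\sigma)\ge\sigma$ for every $L$.

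## III. Limits on the Noise Gain

A second way to make (3) large is to let the curve wind densely through an $(L+1)$-dimensional space, in which $B$ has a kernel. A heuristic volume count gives a noise gain of about $\sigma^{2/(2L-1)}$ for such a curve. For $L\ge2$ this is weaker than Example 1, so one might expect two channels to give linear growth. In fact, no fixed number does.

**Proposition 2.** *For every $L\ge1$ and $\sigma\ge1$ there is a generator with orthonormal shifts, $\hat\phi\in C_c^\infty$ and $\sigma(\phi)\le\sigma$, such that*
$$
K_L(\phi)\ge10^{-3}\,\sigma^{1+1/(50^LL!)}.
$$

The construction combines the two effects. Dense winding forces $|Bf|$ to be large for some basis vector $f$. Very short excursions in the direction $f$ then move the output far along $Bf$. Other parts of the curve can thus cancel their output in this direction at almost no cost in length, and for them one channel is lost. We repeat this $L$ times.

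*Proof.* Fix integers $\lambda\ge1000$ and $n\ge1$, and put
$$
X_0=\lambda,\qquad X_k=X_{k-1}^{50k}\quad(1\le k\le L).
$$
Then $X_L=\lambda^{50^LL!}$ and $X_{k-1}\ge\lambda^k$. We first construct a generator with
$$
\sigma(\phi)\le 2nX_L/\lambda,\qquad K_L(\phi)\ge nX_L. \tag{4}
$$

*Step 1: a forest of subspaces.* Take a forest with $n$ roots at level $L$, in which every node of level $k\ge1$ has $X_k/X_{k-1}$ children of level $k-1$. Level $k$ then has $nX_L/X_k$ nodes. Give each node $u$ of level $k$ its own $k+1$ standard basis vectors, different from $e_0$ and $e_1$. Their spans $E_u$ are mutually orthogonal.

If $u$ has level $0$, let $\mathcal N_u$ consist of its one basis vector. If $u$ has level $k\ge1$, write $X=X_{k-1}$ and let $\mathcal N_u$ be an $X^{-10}$-net in the unit sphere of $E_u$. The usual volume bound allows
$$
\#\mathcal N_u\le(3X^{10})^{2k+2}\le X^{44k}\le X_k\lambda^{-6k}.
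$$
Summing over all nodes, we obtain
$$
\sum_u\#\mathcal N_u\le nX_L\Big(\lambda^{-1}+\sum_{k\ge1}\lambda^{-6k}\Big)\le 2nX_L/\lambda. \tag{5}
$$

For $u$ of level $k\ge1$, again with $X=X_{k-1}$, let $\mathcal D_u$ be the set of vectors $2^{-t}gf$ in which

- $f$ is one of the basis vectors of $u$,
- $g\in\mathbb Z+j\mathbb Z$ and $|g|\le3X^2$,
- $t$ is an integer with $X^{10}\le2^t\le X_k$.

These vectors have norm at most $3X^{-8}$. Since $X\ge1000^k$,
$$
\#\mathcal D_u\le(k+1)\cdot49X^4\cdot50k\log_2X\le X^6 .
$$

*Step 2: the curve.* Let $u$ have level $k$ and ancestors $u_{k+1},\dots,u_L$. For every $v\in\mathcal N_u$, draw the segment $[e_0,v]$. Also draw all segments
$$
[\,v+w_{k+1}+\dots+w_{i-1},\ \ v+w_{k+1}+\dots+w_i\,],\qquad k<i\le L,\quad w_l\in\mathcal D_{u_l}. \tag{6}
$$
Doing this for all nodes produces a finite connected graph.

Since $X_0\cdots X_{i-1}\le X_{i-1}^{50/49}$, the segments (6) belonging to one $v$ have total length at most
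$$
\sum_{i>k}(X_0\cdots X_{i-1})^6\cdot3X_{i-1}^{-8}\le\sum_{i\ge1}3/X_{i-1}\le1 .
$$
Their points have norm at least one, because each $w_l$ is orthogonal to $v$. Radial projection onto the unit sphere therefore does not lengthen them. It maps $[e_0,v]$ to an arc of length $\pi/2$.

Start at $e_0$, traverse each edge of the projected graph twice, and finish along a quarter circle from $e_0$ to $e_1$. By (5), this path has length at most
$$
2(1+\pi/2)\cdot2nX_L/\lambda+\pi/2\le12nX_L/\lambda .
$$
Proposition 1(b) gives a generator satisfying the first inequality in (4).

*Step 3: a branch on which $B$ is small.* Suppose that $B$ is feasible in (3) and $\|B\|_2^2\le nX_L$. By homogeneity, $|Bz|\ge\|z\|$ at every point $z$ of the graph.

Choose a leaf $u_0$ uniformly at random. Its ancestor $u_k$ is uniform on level $k$, so
$$
\mathbb E\sum_{k=0}^L\frac{\|B|_{E_{u_k}}\|_2^2}{X_k}\le\frac{\|B\|_2^2}{nX_L}\le1 .
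$$
We may thus fix a branch $u_0,\dots,u_L$ with
$$
\|B|_{E_{u_k}}\|_2\le\sqrt{X_k}\qquad(0\le k\le L). \tag{7}
$$

We will select basis vectors $f_i$ of $u_i$ in the order $i=L,\dots,1$. Let $Y_i=\operatorname{span}\{Bf_l:l>i\}$, and let $\Pi_i$ be the orthogonal projection of $\mathbb C^L$ onto $Y_i^\perp$. The selection will satisfy
$$
d_i:=|\Pi_iBf_i|\ge X_{i-1}^9. \tag{8}
$$

*Step 4: cancellation.* Let $0\le k\le L$, and assume that (8) holds for all $i>k$. Then the vectors $\theta_i=\Pi_iBf_i/d_i$, $i>k$, form an orthonormal basis of $Y_k$, and $\Pi_k$ has rank $k$. We claim that
$$
|\Pi_kBv|\ge1/2\qquad\text{for all }v\in\mathcal N_{u_k}. \tag{9}
$$

Put $z_k=Bv$, so that $|z_k|\le X_k$. For $i=k+1,\dots,L$, suppose that $|z_{i-1}|\le X$, where $X=X_{i-1}$. Choose the integer $t$ with $Xd_i\le2^t<2Xd_i$. By (7) and (8),
$$
X^{10}\le2^t\le2X\sqrt{X_i}\le X_i .
$$
The number $\eta=2^{-t}d_i$ lies in $(1/(2X),1/X]$. Let $g$ be a point of $\mathbb Z+j\mathbb Z$ nearest to $-\langle z_{i-1},\theta_i\rangle/\eta$. Then $|g|\le2X^2+1\le3X^2$, so $w_i=2^{-t}gf_i$ belongs to $\mathcal D_{u_i}$.

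Set $z_i=z_{i-1}+Bw_i$. Since $\langle Bf_i,\theta_i\rangle=d_i$, we have
$$
|\langle z_i,\theta_i\rangle|\le1/X_{i-1},\qquad |z_i|\le X_{i-1}+\sqrt{X_i}\le X_i,
$$
and the recursion continues.

The terms added after step $i$ lie in $Y_i$, which is orthogonal to $\theta_i$. All added terms lie in $Y_k$. Finally, $z_L$ is the image of the graph point $v+w_{k+1}+\dots+w_L$, whose norm is at least one. Therefore
$$
1\le|z_L|\le|\Pi_kBv|+\sum_{i>k}1/X_{i-1}\le|\Pi_kBv|+1/2,
$$
which proves (9).

*Step 5: the next direction.* Suppose that $k\ge1$. Since $\dim E_{u_k}=k+1$ and $\Pi_k$ has rank $k$, some unit vector of $E_{u_k}$ lies in the kernel of $\Pi_kB$. Applying (9) to a net point within $X_{k-1}^{-10}$ of it gives
$$
\|\Pi_kB|_{E_{u_k}}\|_2\ge X_{k-1}^{10}/2 .
$$
Hence one of the basis vectors $f_k$ of $u_k$ satisfies
$$
|\Pi_kBf_k|\ge\frac{X_{k-1}^{10}}{2\sqrt{k+1}}\ge X_{k-1}^9 .
$$
This is (8) for $i=k$. The induction thus reaches $k=0$, where $\Pi_0=0$ contradicts (9). This proves (4).

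*Step 6: choice of parameters.* Put $r=\sigma^{1/(50^LL!)}$. If $r<1000$, the generator of Example 1 suffices. Otherwise take $\lambda=\lfloor r\rfloor$, so that $X_L\le\sigma$, and take $n=\lfloor\sigma\lambda/(2X_L)\rfloor$. Then (4) gives $\sigma(\phi)\le\sigma$ and
$$
K_L(\phi)\ge\sigma(\lambda/2-1)\ge\sigma r/3 . \qquad ∎
$$

## IV. Design of the Mixers

We next show that the factorial in Proposition 2 is the correct rate.

**Proposition 3.** *There is an absolute constant $C$ such that, for all $L\ge1$ and $\sigma\ge1$, every generator with orthonormal shifts and $\sigma(\phi)\le\sigma$ satisfies*
$$
K_L(\phi)\le C\sigma^{1+C^L/L!}.
$$

The proof occupies the rest of this section. Put $\Lambda=\lceil2\pi\sigma\rceil\le8\sigma$. By Proposition 1(a), the curve $\Phi$ has a 1-Lipschitz parametrization $\gamma:[0,\Lambda]\to\ell^2$. Define a positive operator $S$ by
$$
\langle Sh,h\rangle=\int_0^\Lambda|\langle\gamma'(s),h\rangle|^2ds .
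$$
Its trace is at most $\Lambda$. Its large eigenvalues mark directions along which many parts of the curve move, such as the vectors $f_i$ above.

We split the spectrum of $S$ into layers and use a Gaussian matrix on each. The layers share their channels. Each layer also has one *monitor* channel, whose output is usually large wherever that layer interferes with the lower ones. Two further channels correct the few places where the random design fails.

### A. Two Lemmas

The first lemma turns a probability bound at single points into a bound along an interval.

**Lemma 1.** *Let $Z$ be a random Lipschitz curve in $\mathbb C^d$ on an interval $I$ of length one, with $\mathbb E\int_I|Z'|^4\le M$. Let $\Omega\subset I$ and $F\subset\mathbb C^d$ be fixed closed sets. Suppose that $\Pr(\operatorname{dist}(Z(s),F)\le1)\le p$ for each $s\in\Omega$. Then, for every integer $n\ge1$,*
$$
\Pr\big(Z(s)\in F\text{ for some }s\in\Omega\big)\le np+M/n^3 .
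$$

*Proof.* Cut $I$ into $n$ equal pieces, and fix a point of $\Omega$ in each piece that meets $\Omega$. Outside an event of probability at most $M/n^3$, we have $\int_I|Z'|^4\le n^3$. Hölder's inequality then bounds the variation of $Z$ on each piece by one. A union bound over the fixed points completes the proof. ∎

The second lemma supplies the two correcting channels.

**Lemma 2.** *Consider finitely many closed intervals $I_\nu\subset[0,\Lambda]$, with vectors $h_\nu\in\ell^2$ and weights $W_\nu>0$, such that*

(a) *$|\langle\gamma(s),h_\nu\rangle|\ge2$ for $s\in I_\nu$;*

(b) *$\|h_\nu\|^2+16\langle Sh_\nu,h_\nu\rangle\le W_\nu/2$;*

(c) *$\sum_\nu W_\nu|I_\nu|\mathbf 1_{I_\nu}\le1$ almost everywhere.*

*Then there is a linear map $\Delta:\ell^2\to\mathbb C^2$ with $\|\Delta\|_2^2\le\sum_\nu W_\nu$ and $|\Delta\gamma(s)|\ge1/2$ on $\bigcup_\nu I_\nu$.*

*Proof.* Let $\psi(z)=\min(1,|z|^{-2})$ on $\mathbb C^2=\mathbb R^4$, and let $\xi$ be uniform on the unit sphere of $\mathbb C^2$. Newton's shell theorem in $\mathbb R^4$ states that $\mathbb E|z+c\xi|^{-2}=\min(|z|^{-2},|c|^{-2})$. Consequently,
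$$
\mathbb E\,\psi(z+c\xi)\le\min(\psi(z),|c|^{-2}),\qquad c\in\mathbb C. \tag{10}
$$

We maintain a map $\Delta$ and, for each $\nu$, a finite partition $\mathcal P_\nu$ of $I_\nu$ into intervals. With $s_I$ denoting the left endpoint of $I$, define the energy
$$
\mathcal E=\|\Delta\|_2^2+\sum_\nu W_\nu\sum_{I\in\mathcal P_\nu}\Big[\psi(\Delta\gamma(s_I))+16|I|\int_I|\Delta\gamma'|^2\Big].
$$
Start with $\Delta=0$ and trivial partitions, so that $\mathcal E=\sum_\nu W_\nu$. Apply the following two moves as long as either is available.

*Bisection.* If some $I\in\mathcal P_\nu$ has $|I|\int_I|\Delta\gamma'|^2>1/4$, bisect it. Inside the brackets, the integral terms decrease by more than $2$ in total, and one new value of $\psi$ is added. Thus $\mathcal E$ decreases by at least $W_\nu$.

*Perturbation.* If some $I\in\mathcal P_\nu$ has $|\Delta\gamma(s_I)|<1$, consider $\Delta+\xi\langle\cdot,h_\nu\rangle$. By (a) and (10), the value of $\psi$ belonging to $I$ falls from $1$ to an average of at most $1/4$. No other value of $\psi$ increases on average. Since $\mathbb E\xi=0$, condition (c) bounds the average increase of all quadratic terms by
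$$
\|h_\nu\|^2+16\langle Sh_\nu,h_\nu\rangle\le W_\nu/2 .
$$
We can therefore choose $\xi$ so that $\mathcal E$ decreases by at least $W_\nu/4$.

Since $\mathcal E\ge0$, the process stops. At that point $|\Delta\gamma(s_I)|\ge1$ for every $I$, and the variation of $\Delta\gamma$ on $I$ is at most $(|I|\int_I|\Delta\gamma'|^2)^{1/2}\le1/2$. Moreover, $\|\Delta\|_2^2\le\mathcal E\le\sum_\nu W_\nu$. ∎

### B. Few Channels

Ball's theorem [7] states that for unit vectors $v_1,\dots,v_n$ in a complex Hilbert space, some unit vector $b$ satisfies $|\langle v_i,b\rangle|\ge n^{-1/2}$ for all $i$. Apply it to the values of $\gamma$ at the midpoints of $\Lambda^2$ equal subintervals of $[0,\Lambda]$. Then $|\langle\gamma(s),b\rangle|\ge1/(2\Lambda)$ for all $s$, so
$$
K_L(\phi)\le K_1(\phi)\le4\Lambda^2\le256\sigma^2 .
$$
This proves Proposition 3 for $L\le5003$, provided $C\ge5003$, since then $C^L/L!\ge1$.

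### C. Many Channels

Let $L=J+5003$ with $J\ge1$. Define
$$
q_k=k+5000,\qquad \rho=\prod_{k=1}^J\frac{q_k}{50},\qquad
A_1=\max\big(10^{10},\Lambda^{1/(40\rho)}\big),\qquad A_{k+1}=A_k^{q_k/50}.
$$
Then $A_{k+1}\ge A_k^{100}$ and $A_k\ge100q_k^2$ for all $k\ge1$, and $A_{J+1}^{40}\ge\Lambda$.

*Step 1: the layers.* For $2\le k\le J$, let $H_k$ be spanned by the eigenvectors of $S$ with eigenvalues in $(A_k^{40},A_{k+1}^{40}]$. Let $H_1$ be spanned by the projections of $\gamma(0),\gamma(1),\dots,\gamma(\Lambda)$ onto $(H_2\oplus\dots\oplus H_J)^\perp$. Since $\operatorname{tr}S\le\Lambda\le A_{J+1}^{40}$, we have
$$
\dim H_1\le2\Lambda,\qquad \dim H_k\le\Lambda A_k^{-40}\quad(k\ge2), \tag{11}
$$
$$
\langle Sh,h\rangle\le A_{k+1}^{40}\|h\|^2\qquad(h\in H_k,\ 1\le k\le J). \tag{12}
$$

Let $P_k$ be the orthogonal projection onto $H_k$. The sum of the layers contains $\gamma(0),\dots,\gamma(\Lambda)$, so every $\gamma(s)$ is within $1/2$ of it. Thus $\sum_k\|P_k\gamma(s)\|^2\ge3/4>\sum_kA_k^{-2}$. It follows that the closed sets
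$$
\Omega_k=\{s:\|P_k\gamma(s)\|\ge1/A_k\},\qquad1\le k\le J,
$$
cover $[0,\Lambda]$.

*Step 2: the random mixers.* Take matrices $G_k:H_k\to\mathbb C^{q_k}$ and vectors $g_k\in\mathbb C^{q_k}$ whose entries are all independent standard complex Gaussians. Set
$$
U_k=A_k^3G_kP_k,\qquad m_k=A_k^{15}g_k^*U_k .
$$
Let $B_k:\ell^2\to\mathbb C^{L-2}$ have $U_k$ in its first $q_k$ rows, the monitor $m_k$ in row $q_k+1$, and zeros elsewhere. This fits because $q_J+1=L-2$. Put $B=\sum_{k=1}^JB_k$.

By (11) and the orthogonality of the layers,
$$
\mathbb E\|B\|_2^2=\sum_kq_kA_k^6(1+A_k^{30})\dim H_k\le\sum_kA_k^{37}\dim H_k\le3A_1^{37}\Lambda. \tag{13}
$$
For $\|h\|\le1$, the Gaussian fourth moments give $\mathbb E|U_kh|^4\le2q_k^2A_k^{12}$ and $\mathbb E|m_kh|^4\le4q_k^2A_k^{72}$. Hence
$$
\mathbb E|B_kh|^4\le\mathbb E\big(4A_k^2|U_kh|^2+|m_kh|^2\big)^2\le A_k^{73}. \tag{14}
$$

*Step 3: failures are rare.* Let $I$ be one of the $\Lambda$ unit intervals with integer endpoints. Call it *$k$-bad* if $|B\gamma(s)|\le1$ for some $s\in I\cap\Omega_k$. We claim that
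$$
\Pr(I\text{ is }k\text{-bad})\le A_{k+1}^{-84}. \tag{15}
$$

First let $\mathcal M_i$ be the event that monitor $i$ fails on $I$, meaning that some $s\in I$ satisfies
$$
|U_i\gamma(s)|\ge1/A_i\quad\text{and}\quad|m_i\gamma(s)|\le2 .
$$
Apply Lemma 1 with $\Omega=I$, $Z=(2A_iU_i\gamma,\,m_i\gamma)$ and $F=\{(u,m):|u|\ge2,\ |m|\le2\}$. By (14) we can take $M=A_i^{73}$.

If $Z(s)$ is within one of $F$, then $|U_i\gamma(s)|\ge1/(2A_i)$ and $|m_i\gamma(s)|\le3$. Given any $G_i$ for which the first inequality holds, $m_i\gamma(s)$ is Gaussian with variance at least $A_i^{28}/4$. By (2) we can take $p=36A_i^{-28}$. With $n=\lceil A_i^{25}\rceil$, we obtain
$$
\Pr(\mathcal M_i)\le72A_i^{-3}+A_i^{-2}\le1/A_i. \tag{16}
$$

Next let $Z_k(s)$ consist of the first $q_k$ entries of $\sum_{i\le\min(k+1,J)}B_i\gamma(s)$. Let $\mathcal F_k$ be the event that $|Z_k(s)|\le2$ for some $s\in I\cap\Omega_k$. Minkowski's inequality and (14) give
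$$
\mathbb E\int_I|Z_k'|^4\le16A_{k+1}^{73}\le A_{k+1}^{74}.
$$
The monitor $m_k$ is not among the first $q_k$ rows. Therefore $Z_k(s)$ equals $U_k\gamma(s)$ plus a vector independent of $G_k$. For $s\in\Omega_k$, the entries of $U_k\gamma(s)$ are independent with variance at least $A_k^4$. By (2),
$$
\Pr(|Z_k(s)|\le3)\le(9A_k^{-4})^{q_k}\le A_k^{-3q_k}=A_{k+1}^{-150}.
$$
Lemma 1 with $n=\lceil A_{k+1}^{60}\rceil$ now gives
$$
\Pr(\mathcal F_k)\le3A_{k+1}^{-90}. \tag{17}
$$

Suppose that $s\in I\cap\Omega_k$ has $|B\gamma(s)|\le1$, and that no $\mathcal M_i$ with $k+2\le i\le J$ occurs. We show by downward induction that
$$
|U_i\gamma(s)|<1/A_i\qquad(k+2\le i\le J).
$$
Entry $q_i+1$ of $B\gamma(s)$ is the sum of $m_i\gamma(s)$ and one entry of each $U_l\gamma(s)$ with $l>i$. The layers $l<i$ do not use this row. By the induction hypothesis,
$$
|m_i\gamma(s)|\le1+\sum_{l>i}1/A_l\le2 .
$$
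Since $\mathcal M_i$ does not occur, $|U_i\gamma(s)|<1/A_i$, as required.

It follows that $|Z_k(s)|\le1+\sum_{i\ge k+2}1/A_i\le2$, so $\mathcal F_k$ occurs. By (16) and (17),
$$
\Pr(I\text{ is }k\text{-bad})\le3A_{k+1}^{-90}+2/A_{k+2}\le A_{k+1}^{-84},
$$
which is (15).

*Step 4: the correction.* Let $n_k$ be the number of $k$-bad intervals. By (15), $\mathbb E\sum_kA_{k+1}^{83}n_k\le\Lambda$. Together with (13), this lets us fix a realization with
$$
\|B\|_2^2+8\sum_kA_{k+1}^{83}n_k\le4A_1^{37}\Lambda. \tag{18}
$$

For each $k$, cut every $k$-bad interval into $\lceil A_{k+1}^{42}\rceil$ equal closed pieces, and keep those that meet $\Omega_k$. In each such piece choose $s_0\in\Omega_k$, and assign to the piece
$$
h=\frac{4P_k\gamma(s_0)}{\|P_k\gamma(s_0)\|^2},\qquad W=A_{k+1}^{41}.
$$
The hypotheses of Lemma 2 hold:

- We have $\langle\gamma(s_0),h\rangle=4$ and $\|h\|\le4A_k$, and the piece has length at most $A_{k+1}^{-42}$. This gives (a).
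- By (12), $\|h\|^2+16\langle Sh,h\rangle\le272A_k^2A_{k+1}^{40}\le W/2$. This gives (b).
- Almost every $s$ lies in at most one piece for each $k$, and $\sum_kA_{k+1}^{-1}\le1$. This gives (c).

The total weight is at most $2\sum_kA_{k+1}^{83}n_k$. Since the sets $\Omega_k$ cover $[0,\Lambda]$, the pieces contain every $s$ with $|B\gamma(s)|\le1$.

Append the two rows of $2\Delta$ to $B$, where $\Delta$ is given by Lemma 2. The resulting matrix has $L$ rows and is feasible in (3). By (18),
$$
K_L(\phi)\le4A_1^{37}\Lambda\le C'\Lambda^{1+1/\rho}\le64C'\sigma^{1+1/\rho}
$$
with an absolute constant $C'$. Finally,
$$
\frac1\rho=\frac{50^J\,5000!}{(L-3)!}\le5000!\,L^3\,\frac{50^L}{L!}\le\frac{C^L}{L!}
$$
for a sufficiently large absolute $C$. This proves Proposition 3. ∎

## V. Consequences for Lowpass Recovery

### A. The Number of Channels

By Example 1 and Proposition 3, the optimal worst-case noise gain with arbitrarily many channels has order $\sigma$. The two bounds in (1) determine how many channels are needed to reach this order.

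**Proposition 4.** *Fix $M\ge eC$, where $C$ is the constant of Proposition 3. Let $L(\sigma)$ be the least $L$ with $K_L^*(\sigma)\le M\sigma$. Then*
$$
L(\sigma)=(1+o(1))\frac{\log\log\sigma}{\log\log\log\sigma}\qquad(\sigma\to\infty).
$$

*Proof.* By Proposition 2, it is necessary that $50^LL!\ge\log\sigma/\log(1000M)$. By Proposition 3, it is sufficient that $L!/C^L\ge\log\sigma$. Stirling's formula shows that both left-hand sides have logarithm $L\log L+O(L)$. Solving for $L$ gives the claim. ∎

### B. Other Waveforms, Filters and Generators

Proposition 2 applies to all complex mixers of period one. It therefore covers real mixers and the binary waveforms of [1], [2], at any switching rate. In particular, for its generator, every bank of $L$ waveforms with values $\pm1$ satisfies
$$
\min_\omega|B\Phi(\omega)|^2\le1000L\,\sigma^{-1-1/(50^LL!)} .
$$

A fixed increase of the cutoff does not restore linear growth either. Let the cutoff be $r\pi$, with $r$ an odd integer. The part of $\hat y_\ell$ in $[-\pi,\pi]+2\pi i$, shifted to baseband, is the output of the mixer $p_\ell(t)e^{-j2\pi it}$ at cutoff $\pi$. The system is thus a particular bank of $rL$ mixers with $r$ times the power, and its noise gain is at least $K_{rL}(\phi)/r$.

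Finally, Proposition 3 extends to Riesz generators. Suppose that $0<\alpha\le\|\Phi\|^2\le\beta$ and $\int t^2|\phi|^2\le\sigma^2\|\phi\|^2$. The normalized curve $\Phi/\|\Phi\|$ defines a generator of the same space with orthonormal shifts. Its speed is at most $\|\Phi'\|/\sqrt\alpha$, and $\|\phi\|^2\le\beta$. The upper bound therefore holds with $\sigma\sqrt{\beta/\alpha}$ in place of $\sigma$.

## VI. Conclusions and Open Problems

We have bounded how much the mixing scheme of [1] can gain from additional channels, in the worst case over single generators with orthonormal shifts and a given RMS duration. Every fixed bank size loses a power of the duration relative to an unlimited bank. The exponent of this loss,
$$
\varepsilon_L=\limsup_{\sigma\to\infty}\frac{\log K_L^*(\sigma)}{\log\sigma}-1,
$$

is positive and equals $1/L!$ up to a factor exponential in $L$. The generators in the lower bound have bandwidth that grows with $\sigma$, and the mixers in the upper bound are constrained only in total power.

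Our estimates do not identify the exponential factor, and the upper bound treats only one generator.

**Problem 1.** Does $(L!\,\varepsilon_L)^{1/L}$ converge, and to what limit? What replaces $1/L!$ for a space with $N>1$ generators?
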